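# On the number of generalized-convex penalized problems in constrained multi-objective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Günther and Tammer recover the efficient set of a generalized-convex multi-objective problem with a closed nonconvex feasible set $X$ from two problems with a convex feasible set. One of them has an additional objective, a penalization function, which is not generalized-convex. In this paper, we ask how many problems are needed when the penalization functions have to be generalized-convex. A penalized problem keeps the original variables and objectives. Its convex feasible set and its finitely many penalization functions may depend on the whole instance. For compact $X\subseteq\mathbb R^n$ and strictly convex objectives, we show that countably many convex penalized problems always suffice. Our main result is that finitely many do not. For three strongly convex quadratic objectives on $\mathbb R^3$, we construct a compact set $X$ whose efficient set is not a finite Boolean combination of $X$, its boundary, and solution sets of explicitly quasi-convex penalized problems. For convex penalization functions, this already happens with two objectives in the plane. Finally, for a cube with $k$ disjoint polyhedral forbidden regions, a representation as a union, by problems whose feasible sets contain $X$, can require $\Omega(k^{1/8})$ explicitly quasi-convex penalization functions.

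*2020 Mathematics Subject Classification.* 90C29, 90C25, 90C26, 26B25.

*Key words and phrases.* Multi-objective optimization, Pareto efficiency, Generalized convexity, Vectorial penalization, Forbidden regions, Lower bounds.

## 1. Introduction

Many of the properties that make convex optimization problems tractable persist for generalized-convex objective functions (see Cambini and Martein [4]), but only as long as the feasible set is convex. One way to remove a difficult constraint is to turn it into a further objective. This idea was studied by Klamroth and Tind [10] and, for multi-objective problems with convex constraints, by Günther and Tammer [7].

In [8], Günther and Tammer extended the approach to nonconvex constraints. Let $X\subsetneq\mathbb R^n$ be nonempty and closed, let $Y\supseteq X$ be convex, and let $f$ be componentwise semi-strictly quasi-convex. By [8, Cor. 3.3], the set of efficient solutions satisfies

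$$\operatorname{Eff}(X\mid f)=[X\cap \operatorname{Eff}(Y\mid f)]\cup[\operatorname{bd}X\cap \operatorname{Eff}(Y\mid (f,\phi))]\tag{1.1}$$

for suitable penalization functions $\phi$, such as the signed distance function of $X$. Günther [6] applied the method to convex forbidden regions and obtained the solution set from a finite family of unconstrained problems.

A stated motivation in [8] is to make algorithms for convex problems available for nonconvex ones. However, if $X$ is nonconvex, a function that has $X$ as a lower-level set is neither quasi-convex nor semi-strictly quasi-convex [8, Lem. 2.51, Rem. 2.52]. The nonconvexity has therefore moved into $\phi$. This observation concerns only penalization functions that describe $X$ by a level set. It leaves open whether a formula like (1.1) can hold with generalized-convex problems if one allows several penalization functions, several problems, and a choice adapted to $f$.

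The aim of this paper is to settle this question. We prove the following results.

- *Convex penalization is often possible.* Let $X\subseteq\mathbb R^n$ be compact. One problem with $n+1$ convex penalization functions suffices for linearly independent linear objectives. The same holds for a single convex objective, and there $n+1$ is optimal. For strictly convex objectives, countably many convex problems suffice (Corollary 3.2, Theorem 3.3).
- *No finite number of problems suffices in general.* For three strongly convex quadratic objectives and a certain compact set $X\subseteq\mathbb R^3$, the efficient set cannot be obtained from $X$, $\operatorname{bd}X$ and finitely many explicitly quasi-convex penalized problems by unions, intersections and complements. For convex penalization functions, there is such an example with two objectives in $\mathbb R^2$ (Theorem 4.7).
- *The obstruction is polynomial for polyhedral sets.* With $k$ disjoint convex polytopes as forbidden regions, a union formula of type (1.1), with convex feasible sets containing $X$, can require $\Omega(k^{1/8})$ explicitly quasi-convex penalization functions (Theorem 5.1).

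The positive results are related to inverse optimization. Baes, Diehl and Necoara [2] realize continuous maps as solution maps of parametric convex programs, and Gebken and Peitz [5] construct objectives whose Pareto critical set contains given points. The negative results have to overcome this flexibility of convex problems. We are not aware of earlier lower bounds for penalization functions that may depend on the objectives. Our bounds concern formulas built from set operations. They do not apply to procedures that compare candidate points with one another, such as the non-dominance filtering of Auger *et al.* [1].

Section 2 fixes the notation and provides two auxiliary results. The positive results are proved in Section 3. Section 4 contains the main construction, and Section 5 its polyhedral version. We close with some open questions in Section 6.

## 2. Preliminaries

We denote the Euclidean norm by $|\cdot|$, the maximum norm by $|\cdot|_\infty$, and the open segment between distinct points $y,u$ by $(y,u)$. For vectors, both $\le$ and $<$ are understood in every component.

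### 2.1. Solution concepts

Let $X\subseteq\mathbb R^n$ and $f:X\to\mathbb R^m$. A point $x\in X$ is

- *efficient* if no $y\in X$ satisfies $f(y)\le f(x)$ and $f(y)\ne f(x)$;
- *weakly efficient* if no $y\in X$ satisfies $f(y)<f(x)$;
- *strictly efficient* if no $y\in X\setminus\{x\}$ satisfies $f(y)\le f(x)$.

The corresponding sets satisfy $\operatorname{SEff}(X\mid f)\subseteq\operatorname{Eff}(X\mid f)\subseteq\operatorname{WEff}(X\mid f)$.

### 2.2. Generalized-convexity properties

Let $Y$ be convex. A function $h:Y\to\mathbb R$ is *quasi-convex* if $h(x)\le\max\{h(y),h(u)\}$ for all $y,u\in Y$ and $x\in(y,u)$. It is *semi-strictly quasi-convex* if this inequality holds strictly whenever $h(y)\neq h(u)$. It is *explicitly quasi-convex* if it has both properties. All convex functions and all lower semi-continuous semi-strictly quasi-convex functions are explicitly quasi-convex [8, Rem. 2.9]. The lower-level sets and the strict lower-level sets of a quasi-convex function are convex.

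**Lemma 2.1.** *Let $h$ be explicitly quasi-convex on $Y$, let $y,u\in Y$ and $x\in(y,u)$, and let $\preceq$ be one of the relations $\le$ and $<$. Then*

$$h(y)\preceq h(x)\ \Longrightarrow\ h(y)\preceq h(u)\ \Longrightarrow\ h(x)\preceq h(u).$$

*Proof.* If $h(u)<h(y)$, then $h(x)<h(y)$. If $h(u)\le h(y)$, then $h(x)\le h(y)$. These are the contrapositives of the first implication. The second one is quasi-convexity for $\le$ and semi-strict quasi-convexity for $<$. □

### 2.3. Penalized problems

**Definition 2.2.** Let $f:\mathbb R^n\to\mathbb R^m$. A *penalized solution set* for $f$ is a set

$$P\in\{\operatorname{SEff}(Y\mid(f,g)),\ \operatorname{Eff}(Y\mid(f,g)),\ \operatorname{WEff}(Y\mid(f,g))\},$$

where $Y\subseteq\mathbb R^n$ is convex, $p\ge0$, and $g=(g_1,\dots,g_p):Y\to\mathbb R^p$. We say that $P$ is *of convex type* (*of explicitly quasi-convex type*) if all penalization functions $g_j$ are convex (explicitly quasi-convex).

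The data $Y$, $g$ and the solution concept are regarded as part of $P$. No continuity of $g$ is required. Given $P$, let $\preceq$ denote $<$ in the case of weak efficiency and $\le$ in the other two cases. The definitions yield two facts.

**(P1)** Every $x\in Y\setminus P$ has a *witness*, that is, a point $y\in Y\setminus\{x\}$ with $f(y)\le f(x)$ and $g_j(y)\preceq g_j(x)$ for all $j$.

**(P2)** If $x,y\in Y$, $f(y)<f(x)$ and $g_j(y)\preceq g_j(x)$ for all $j$, then $x\notin P$.

### 2.4. A counting lemma for lattice polygons

The estimate (2.1) below is, up to the constant, due to Kruyswijk and Meijer [11]. We include its short proof.

**Lemma 2.3.** *Let $R,M\in\mathbb N$, and let $z_1,\dots,z_J$ be distinct points of $\{1,\dots,R\}^2$. Assume that each polygon $\Pi_\nu:=\operatorname{conv}\{z_1,\dots,z_\nu\}$ either lies on a line or has $z_\nu$ as a vertex with interior angle at most $\pi-4/M$. Then $J\le161\,RM^{3/2}$.*

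*Proof.* For $j=1,\dots,M$, let $r_j/q_j$ be a fraction with least denominator in $[(j-1)/M,j/M]$. Suppose that $q_j>Q$ for an integer $Q\ge1$. By Dirichlet's approximation theorem, the midpoint of this interval is within $1/(qQ)$ of a fraction $r/q$ with $0\le r\le q\le Q$. That fraction lies outside the interval, so $q<2M/Q$. Each such fraction accounts for at most $2M/(qQ)+1\le4M/(qQ)$ midpoints. Summation over $r$ and $q$ shows that $q_j>Q$ for at most $16M^2/Q^2$ indices $j$. With $Q_0:=\lceil4\sqrt M\rceil$, we get

$$\sum_{j=1}^M q_j=\sum_{Q\ge0}\operatorname{card}\{j\mid q_j>Q\}\le M(Q_0+1)+\frac{16M^2}{Q_0}\le10M^{3/2}.\tag{2.1}$$

Consecutive directions among the vectors $(\pm q_j,\pm r_j)$ and $(\pm r_j,\pm q_j)$ differ by at most $2/M$. If $\Pi_\nu$ is two-dimensional, its normal cone at $z_\nu$ has angle at least $4/M$, so one of these vectors, say $w$, lies in its interior. Then $\langle w,z_\nu\rangle>\langle w,z_\mu\rangle$ for all $\mu<\nu$.

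A vector $w$ with index $j$ can occur in this way at most $2q_jR$ times, because $\langle w,\cdot\rangle$ takes at most that many values on the grid. At most $R$ of the polygons lie on a line. Hence $J\le R+16R\sum_jq_j\le161RM^{3/2}$. □

## 3. Representations by convex penalized problems

In this section, $X\subseteq\mathbb R^n$ is an arbitrary nonempty compact set. We show that nonconvexity of $X$ alone does not prevent convex penalization. The first theorem adapts an idea of [2], namely to prescribe the minimizers of a convex function along parallel lines. Some care is needed because $\operatorname{Eff}(X\mid f)$ need not be closed.

**Theorem 3.1.** *Let $f:\mathbb R^n\to\mathbb R^m$ be continuous, and let $Y$ be open and convex. Assume that there is $v\ne0$ such that $f(y)<f(y+\tau v)$ whenever $\tau>0$ and $y,y+\tau v\in Y$. Then there is a componentwise convex function $g:\mathbb R^n\to\mathbb R^{n+1}$ with*

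$$Y\cap\operatorname{Eff}(X\mid f)=X\cap\operatorname{Eff}(Y\mid(f,g)).$$

*Proof.* We may assume that $v$ is the last unit vector. Write points as $(u,t)\in\mathbb R^{n-1}\times\mathbb R$ and call $t$ the height. Put $E:=\operatorname{Eff}(X\mid f)$ and $W:=\operatorname{WEff}(X\mid f)$. The set $W$ is compact. Benson's function [3],

$$\beta(x):=\max\Big\{\sum_{j=1}^m(f_j(x)-f_j(y))\ \Big|\ y\in X,\ f(y)\le f(x)\Big\},$$

is bounded and upper semi-continuous on $X$ by compactness, and it vanishes exactly on $E$. Let $\rho(x):=\min\{\beta(x),\frac12\operatorname{dist}(x,\mathbb R^n\setminus Y)\}$. Choose $t_0$ smaller than all heights in $X$, and define $A:=A_0\cup A_1\subseteq Y$ by

$$A_0:=\{y\in Y\mid y_n\ge t_0,\ f(x)\le f(y)\text{ for some }x\in X\},$$
$$A_1:=\{w-\tau v\mid w\in W\cap Y,\ 0\le\tau\le\rho(w)\}.$$

Both sets are relatively closed in $Y$. For $A_1$, this holds because $\rho$ is upper semi-continuous and vanishes outside $Y$. The heights in $A$ are bounded below, and every point of $Y$ vertically above a point of $A$ belongs to $A$. We note two further properties.

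(a) If $x\in Y\cap E$, then $x-\tau v\notin A$ for all $\tau>0$. Indeed, membership in $A_0$ would contradict efficiency. Membership in $A_1$ is impossible because $x$ is the only point of $W\cap Y$ on its vertical line and $\rho(x)=0$.

(b) If $x\in (X\cap Y)\setminus E$, then $x-\tau v\in A$ for all small $\tau\geq0$. These points lie in $A_0$ if $x\notin W$, and in $A_1$ if $x\in W$.

Let $(\bar u,\bar t)\in Y\setminus A$. Some neighborhood of this point misses $A$, and so does everything vertically below that neighborhood. Hence, for $\alpha$ slightly larger than $\bar t$ and large $\lambda>0$, the open cone $\{(u,t)\mid t<\alpha-\lambda|u-\bar u|\}$ contains $(\bar u,\bar t)$ and misses $A$. Countably many such cones, with data $(\alpha_\nu,\lambda_\nu,\bar u_\nu)$, cover $Y\setminus A$. For sufficiently small $\varepsilon_\nu>0$, the function

$$h(u,t):=\sum_\nu\varepsilon_\nu\max\{\alpha_\nu-t,\ \lambda_\nu|u-\bar u_\nu|\}$$

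is finite and convex on $\mathbb R^n$. It is nonincreasing in $t$, strictly decreasing along vertical segments in $Y\setminus A$, and constant along vertical segments in $A$. Put

$$g(u,t):=\big(u_1,\dots,u_{n-1},\,-(u_1+\dots+u_{n-1}),\,h(u,t)\big).$$

Let $x\in Y\cap E$ and $y\in Y$ satisfy $(f,g)(y)\le(f,g)(x)$. The first $n$ components of $g$ force $y=x+\tau v$. The function $f$ excludes $\tau>0$, and by (a) the function $h$ excludes $\tau<0$. Thus $x\in\operatorname{Eff}(Y\mid(f,g))$. If $x\in(X\cap Y)\setminus E$, then (b) provides $y\in Y$ with $g(y)=g(x)$ and $f(y)<f(x)$. □

**Corollary 3.2.** *Let $f:\mathbb R^n\to\mathbb R^m$ be componentwise convex. In each of the following cases,*

$$\operatorname{Eff}(X\mid f)=X\cap\bigcup_rP_r,$$

*where the $P_r$ are penalized solution sets of convex type, each with at most $n+1$ penalization functions.*

1°. *If $f$ is linear with linearly independent components, then one set, with $Y=\mathbb R^n$, suffices.*

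2°. *If $X\cap\operatorname{WEff}(\mathbb R^n\mid f)=\emptyset$, then finitely many sets suffice.*

3°. *If $f$ is componentwise strictly convex, then countably many sets suffice.*

*Proof.* For 1°, apply Theorem 3.1 to a vector $v$ with $f(v)=(1,\dots,1)$.

Now let $x\notin\operatorname{WEff}(\mathbb R^n\mid f)$. There are $v\neq0$ and an open ball $Y$ around $x$ with $f(y-v)<f(y)$ for all $y\in Y$. By convexity, $f(y)<f(y+\tau v)$ for $\tau>0$, so Theorem 3.1 applies to $Y$. In case 2°, finitely many such balls cover $X$.

In case 3°, we have $\operatorname{WEff}(\mathbb R^n\mid f)=\operatorname{Eff}(\mathbb R^n\mid f)=:P_0$. Moreover, $X\cap P_0\subseteq\operatorname{Eff}(X\mid f)$, and countably many balls cover $X\setminus P_0$. □

For a single objective, the number of penalization functions can be determined exactly. The upper bound uses the argument of Clarke's exact penalty principle (see Ye [13]).

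**Theorem 3.3.** *The following statements hold.*

1°. *For every convex $f:\mathbb R^n\to\mathbb R$, there is a componentwise convex $g:\mathbb R^n\to\mathbb R^{n+1}$ with $\operatorname{Eff}(X\mid f)=X\cap\operatorname{Eff}(\mathbb R^n\mid(f,g))$.*

2°. *Let $f=|\cdot|^2$ and $X=\{x\mid1\le|x|\le2\}$. If $Y\supseteq X$ is convex and $g:Y\to\mathbb R^p$ is componentwise convex with $1\le p\le n$, then $\operatorname{Eff}(X\mid f)\not\subseteq\operatorname{Eff}(Y\mid f)\cup\operatorname{Eff}(Y\mid(f,g))$.*

*Proof.* 1°. Let $K:=\{x\mid f(x)\le\min_Xf\}$. Choose vectors $w_1,\dots,w_{n+1}$ of norm at most $1$ that span $\mathbb R^n$ and have sum zero. Put $g_j:=\langle w_j,\cdot\rangle+\operatorname{dist}(\cdot,K)$.

If $x\in K$ and $g(y)\le g(x)$, summation gives $y\in K$. Then $\langle w_j,y-x\rangle\le0$ for all $j$, so $y=x$. If $x\notin K$, its projection $y$ onto $K$ satisfies $f(y)<f(x)$ and $g(y)\le g(x)$. Hence $\operatorname{Eff}(\mathbb R^n\mid(f,g))=K$.

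2°. Since $0\in\operatorname{int}Y$, each $g_j$ has a subgradient $\xi_j$ at $0$. Choose a unit vector $x$ orthogonal to $\xi_1,\dots,\xi_{p-1}$ with $\langle\xi_p,x\rangle\ge0$. Then $x\in\operatorname{Eff}(X\mid f)$, but $f(0)<f(x)$ and $g(0)\le g(x)$. □

**Remark 3.4.** These are existence results, since the construction of $g$ uses the solution of the original problem. The lower bounds below allow the same freedom.

## 4. Problems without a finite representation

We now show that "countably many" cannot be replaced by "finitely many" in 3° of Corollary 3.2. Two examples, in $\mathbb R^{d+1}$ with $d\in\{1,2\}$, are constructed simultaneously.

### 4.1. The objective functions

For $d=1$, let $\mathbb K:=\mathbb R$ and $\omega:=1$. For $d=2$, let $\mathbb K:=\mathbb C\cong\mathbb R^2$ and $\omega:=i$. We identify $\mathbb R^{d+1}$ with $\mathbb K\times\mathbb R$, call the last coordinate the *height*, and put

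$$\Phi(\zeta,t):=((1+\omega t)\zeta,\ t).$$

This map is a homeomorphism of $\mathbb R^3$ for $d=2$, and of the half-plane $\{t>-1\}$ for $d=1$. Each set $L_\zeta:=\Phi(\{\zeta\}\times\mathbb R)$ is a line. For $d=2$, these lines are pairwise skew.

The function $f$ has $d+1$ components $f_a$, indexed by the roots $a\in\mathbb K$ of $a^{d+1}=1$. They are given by

$$f_a(\Phi(\zeta,t))=(1+t^2)(1+|\zeta-a|^2).\tag{4.1}$$

For $d=2$, these are the three strongly convex quadratic functions

$$f_a(\xi,t)=1+t^2+|\xi-(1+it)a|^2.\tag{4.2}$$

They describe a location problem in which a time $t$ and a place $\xi$ are chosen for three customers moving with constant velocities. In this case we put $b:=1/2$.

For $d=1$, the function in (4.1) has the second-order Taylor polynomial $2-2a\xi+(\xi+at)^2+t^2$ at the origin. Choose $\varepsilon>0$ and a power of two $b\le1/2$ such that both functions $f_a-\varepsilon|\cdot|^2$ are convex on $[-b,b]^2$. Extend them by the supremum of their tangent planes at points of this square, and add $\varepsilon|\cdot|^2$ again. This gives strongly convex functions $f_a$ on $\mathbb R^2$ that satisfy (4.1) on the square.

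In both cases, let $B:=[-b,b]^{d+1}$ and $S_0:=[-b/4,b/4]^d$.

**Lemma 4.1.** *Let $x=\Phi(\zeta,t)$ with $\zeta\in S_0$ and $0<t\le b/64$.*

1°. *For $0\le t'<t$, we have $f(\Phi(\zeta,t'))<f(x)$.*

2°. *If $y\ne x$ and $f(y)\le f(x)$, then $y=\Phi(\zeta',t')$ with $-t\le t'<t$ and $|\zeta'-\zeta|\le6(t^2-t'^2)$.*

3°. *For such a point $y$ and $\tau\in(t,1]$, the point of height $\tau$ on the ray $\{x+\lambda(x-y)\mid\lambda>0\}$ is within $24t$ of $\Phi(\zeta,\tau)$.*

*Proof.* 1°. This is clear from (4.1).

2°. First let $y=\Phi(\zeta',t')\in B$. Choose $a$ with $\langle\zeta'-\zeta,-a\rangle\ge|\zeta'-\zeta|/2$. Since $|\zeta|\le1/4$ and $1+|\zeta-a|^2<3$, we have

$$1+|\zeta'-a|^2\ \ge\ 1+|\zeta-a|^2+\tfrac12|\zeta'-\zeta|\ \ge\ (1+|\zeta-a|^2)\big(1+\tfrac16|\zeta'-\zeta|\big).$$

Thus $f_a(y)\le f_a(x)$ implies $(1+t'^2)(1+\frac16|\zeta'-\zeta|)\le1+t^2$. This gives the estimate and $|t'|\le t$. The case $t'=t$ would force $y=x$.

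In particular, $y\in\operatorname{int}B$. The convex set $\{y\mid f(y)\le f(x)\}$ therefore contains $x$ and misses $\operatorname{bd}B$. So it has no points outside $B$.

3°. The horizontal deviation of the line through $y$ and $x$ from $L_\zeta$ is an affine function of the height. It vanishes at $t$ and equals $(1+\omega t')(\zeta'-\zeta)$ at $t'$. Its norm at $\tau$ is at most $2|\zeta'-\zeta|/(t-t')\le12(t+t')\le24t$. □

### 4.2. Cells and forbidden regions

A *scale* is a power of two $\delta\le b/64$. Divide $S_0$ into closed cubes of side $s:=2^{11}\delta^2$, the *cells* of scale $\delta$. To a cell $S$ with center $c$, we associate:

- its *kernel* $S^*:=\{\zeta\mid|\zeta-c|_\infty<s/32\}$;
- the *forbidden region*
$$D(S):=\{(\xi,t)\mid t<\delta,\ |\xi-(1+\omega t)c|_\infty<10\delta(t+2\delta)\};$$
- the two *test points* $e(S):=\Phi(c,\delta)$ and $e'(S):=\Phi(c+25\delta^2,\delta)$.

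The set $D(S)$ is an open pyramid (a triangle if $d=1$) with apex at height $-2\delta$. Its top face has half-width $30\delta^2$ and contains both test points. Since $s/32=64\delta^2$,

$$\operatorname{cl}D(S)\subseteq\Phi(S^*\times[-2\delta,\delta])\subseteq\operatorname{int}B.\tag{4.3}$$

**Lemma 4.2.** *Let $X$ be obtained from $B$ by removing $D(S)$ and a set disjoint from $\Phi(S^*\times[-2\delta,\delta])$. Then both test points of $S$ belong to $X\cap\operatorname{bd}X$, and*

$$e(S)\in\operatorname{SEff}(X\mid f),\qquad e'(S)\notin\operatorname{WEff}(X\mid f).$$

*Proof.* The test points are not removed and lie on $\operatorname{bd}D(S)$. Let $y=(\xi,t')\ne e(S)$ satisfy $f(y)\le f(e(S))$. By Lemma 4.1, $-\delta\le t'<\delta$ and $|\xi-(1+\omega t')c|\le9\delta^2$. Hence $y\in D(S)$.

The point $(c+25\delta^2,0)$ belongs to $X$, because $D(S)$ has half-width $20\delta^2$ at height $0$. By Lemma 4.1, it is better than $e'(S)$ in every objective. □

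### 4.3. Penalization functions along skew lines

Throughout this subsection, $d=2$, and $P$ denotes a penalized solution set of explicitly quasi-convex type. We show that if $P$ excludes enough points of very small height, then it contains few test points.

**Definition 4.3.** The set $P$ *rejects a cell $S$ with accuracy $\eta$* if, for every $\zeta\in S\setminus S^*$, there is a point $\Phi(\zeta',t)\in Y\setminus P$ with $\zeta'\in S$, $|\zeta'-\zeta|\le\eta$ and $0<t\le\eta$.

The next lemma is the key step. Excluded points let us move down along the lines $L_\zeta$ inside a lower-level set of $g_j$. Because the lines are skew, combining this move with convexity produces a small rotation.

**Lemma 4.4.** *Let $e=\Phi(z,\delta)$ be a test point of a cell $S$ of scale $\delta$, and put $\hat e:=\Phi(z,\delta/2)$. Let $\Pi\ni z$ be a two-dimensional convex polygon whose vertices other than $z$ have distance at least $s$ from $z$. Assume that $z$ is not a vertex with interior angle at most $\pi-\delta/4$, and put $T:=\Phi(\Pi\times\{\delta\})$.*

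*Then there is $\eta>0$, depending only on $S$, $z$ and $\Pi$, with the following property. If $P$ rejects $S$ with accuracy $\eta$, if $T\subseteq Y$, and if $g_j\le g_j(e)$ on $T$ for some $j$, then $\hat e\in Y$ and $g_j(\hat e)\preceq g_j(e)$.*

*Proof.* *Step 1: Three directions.* There are two vectors of length $s/4$ in $\Pi-z$ that enclose an angle greater than $\pi-\delta/4$. If $z$ is a vertex, take them along its edges. Otherwise, $z$ is a convex combination of at most three vertices. One of them, $w$, has weight at least $1/3$. Then $z-\frac12(w-z)\in\Pi$, and we take two opposite vectors parallel to $w-z$.

After a small perturbation and a possible interchange, we obtain $u_1,u_2$ with

$$z+u_1,\ z+u_2\in\operatorname{int}\Pi,\qquad \arg(u_2/u_1)\in(\pi-\delta/4,\pi).$$

The three-dimensional polytope $\Delta:=\operatorname{conv}(T\cup\{(z+u_1,0)\})$ contains the point

$$\tfrac12e+\tfrac12(z+u_1,0)=\Phi\Big(z+\frac{u_1}{2+i\delta},\ \frac\delta2\Big).$$

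Since $\arg(2+i\delta)\in(\delta/4,\delta)$, we can choose a nearby point $\Phi(z+u_3,\tau)\in\operatorname{int}\Delta$ with $\arg(u_1/u_3)\in(\delta/4,\delta)$. The three consecutive angles between $u_3,u_1,u_2$ are then all less than $\pi$. Consequently,

$$0\in\operatorname{int}\operatorname{conv}\{u_1,u_2,u_3\}.\tag{4.4}$$

If the perturbations are small, then $s/9<|u_\nu|<s/3$, and hence $|u_\nu|_\infty>s/16$. As $z\in S^*$, it follows that $z+u_\nu\in S\setminus S^*$ for $\nu=1,2,3$.

*Step 2: The choice of $\eta$.* Suppose that $P$ rejects $S$ with accuracy $\eta\le\delta/4$. For each $z+u_\nu$, take a point $x_\nu\in Y\setminus P$ as in Definition 4.3 and a witness $y_\nu$ of it. Let

$$H_\nu:=\{x_\nu+\lambda(x_\nu-y_\nu)\mid\lambda>0\}.$$

By Lemma 4.1, the point $y_\nu$ is within $O(\eta)$ of $(z+u_\nu,0)$. At every height in $(\eta,1]$, the ray $H_\nu$ is within $O(\eta)$ of $L_{z+u_\nu}$. The implied constants are absolute. Thus, if $\eta$ is small in terms of the data of Step 1, the following statements hold.

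(a) $H_1$ and $H_2$ meet $T$, because $z+u_1,z+u_2\in\operatorname{int}\Pi$.

(b) $H_3$ meets $\operatorname{conv}(T\cup\{y_1\})$, because this set contains a fixed ball around $\Phi(z+u_3,\tau)\in\operatorname{int}\Delta$.

(c) $L_z$ meets $\operatorname{conv}\{y_1,y_2,y_3\}$ in a point $y$ of height at most $\eta$. This follows from (4.4) by projecting parallel to $L_z$ onto the plane of height $0$.

*Step 3: The lower-level sets.* The sets

$$C:=\{w\in Y\mid g_j(w)\le g_j(e)\},\qquad C':=\{w\in Y\mid g_j(w)\preceq g_j(e)\}$$

are convex, and $T\cup C'\subseteq C$. If $H_\nu$ meets $C$ in a point $w$, then $x_\nu\in(y_\nu,w)$. By (P1) and Lemma 2.1, we get $g_j(y_\nu)\preceq g_j(w)\le g_j(e)$, so $y_\nu\in C'$.

Therefore (a) gives $y_1,y_2\in C'$. Then (b) gives $y_3\in C'$, and (c) gives $y\in C'$. Since $\hat e\in(y,e)$, the second implication of Lemma 2.1 completes the proof. □

**Proposition 4.5.** *For every scale $\delta$, there is $\eta(\delta)\in(0,\delta/4]$ with the following property. Let $P$ have $p\ge1$ penalization functions, and consider a square formed by $R\times R$ cells of scale $\delta$. Among those of its cells that $P$ rejects with accuracy $\eta(\delta)$, at most $2^{15}pR\,\delta^{-3/2}$ have a test point in $P$.*

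*Proof.* The points $z$ for which $\Phi(z,\delta)$ is a test point form two finite grids of mesh $s$, one for $e(S)$ and one for $e'(S)$. Only finitely many triples $(S,z,\Pi)$ in Lemma 4.4 have $z$ and all vertices of $\Pi$ in one of these grids. Let $\eta(\delta)\le\delta/4$ be admissible for all of them.

Let $e=\Phi(z,\delta)\in P$ be a test point of a rejected cell in the square. Since $f(\hat e)<f(e)$, property (P2) shows that the statement

$$\hat e\in Y\quad\text{and}\quad g_j(\hat e)\preceq g_j(e)$$

fails for some $j$. Assign $z$ to such an index.

Fix $j$ and one of the two grids. List the assigned points as $z_1,\dots,z_J$ in an order in which $g_j(\Phi(z_\nu,\delta))$ is nondecreasing, and put $\Pi_\nu:=\operatorname{conv}\{z_1,\dots,z_\nu\}$. The map $\Phi(\cdot,\delta)$ is affine. Hence $\Phi(\Pi_\nu\times\{\delta\})\subseteq Y$, and quasi-convexity gives $g_j\le g_j(\Phi(z_\nu,\delta))$ on this set.

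By Lemma 4.4, either $\Pi_\nu$ lies on a line, or $z_\nu$ is a vertex with interior angle at most $\pi-\delta/4$. Lemma 2.3 with $M=16/\delta$ yields $J\le2^{14}R\delta^{-3/2}$. It remains to sum over $j$ and the two grids. □

### 4.4. The feasible set and the main theorem

Let again $d\in\{1,2\}$. Choose scales $\delta_1,\delta_2,\dots$ such that

$$\delta_{l+1}\le\delta_l^5\qquad\text{and, if }d=2,\qquad 2^{12}\delta_{l+1}\le\eta(\delta_l).\tag{4.5}$$

All cells of scale $\delta_1$ are *active of level* $1$. If $S$ is active of level $l$, then $S\setminus S^*$ is a union of cells of scale $\delta_{l+1}$. These are the *children* of $S$, and they are active of level $l+1$. Their number is at least $\frac12(\delta_l/\delta_{l+1})^{2d}$. We define the compact set

$$X:=B\setminus\bigcup_{S\text{ active}}D(S).\tag{4.6}$$

Distinct active cells have disjoint kernels. By (4.3), the forbidden regions have pairwise disjoint closures, and Lemma 4.2 applies to every active cell.

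The *descendants* of $S$ are $S$ itself, its children, their children, and so on. Let $K(S)$ be the set of points that lie in descendants of $S$ of arbitrarily high level. Every vertex of an active cell or of its kernel is a vertex of a child. Hence $K(S)$ contains the vertices of all descendants of $S$ and of their kernels.

A set $A\subseteq\mathbb R^{d+1}$ is *recurrent in $S$* if every descendant of $S$ has a descendant with a test point in $A$. This property is inherited by descendants. It implies that every point $(\zeta,0)$ with $\zeta\in K(S)$ is a limit of test points in $A$.

**Lemma 4.6.** *Let $P$ be a penalized solution set, of convex type if $d=1$ and of explicitly quasi-convex type if $d=2$. Then every active cell has a descendant $S$ with one of the following properties.*

1°. *All test points of all descendants of $S$ belong to $P$.*

2°. *There is a constant $\kappa$ such that, for every $l$ and every descendant $S'$ of $S$ of level $l$, the proportion of children of $S'$ having a test point in $P$ is at most $\kappa\delta_l^{1/2}$.*

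*Proof.* Repeating an objective does not change $P$, so we may assume $p\ge1$. We start with the given cell $S$ and replace it by descendants finitely many times.

If $Y$ is not recurrent in $S$, then some descendant satisfies 2° with $\kappa=0$. So let $Y$ be recurrent. Then the convex set $\operatorname{cl}Y$ contains $S\times\{0\}$ and a point of positive height. Hence $\operatorname{int}Y$ contains the interior of a pyramid with base $S\times\{0\}$. Pass to a small descendant containing a point of $K(S)\cap\operatorname{int}S$. Denoting its scale by $\delta_S$, we obtain

$$\Phi(S\times(0,\delta_S])\subseteq\operatorname{int}Y.\tag{4.7}$$

If $Y\setminus P$ is not recurrent in $S$, then some descendant satisfies 1°. From now on, let $Y\setminus P$ be recurrent in $S$. We prove 2°.

*Case 1: $d=2$.* Let $S''$ be a descendant of level $l+1$. Every point of $S''\setminus(S'')^*$ lies in a child of $S''$, and this child has a descendant with a test point in $Y\setminus P$. By (4.5), the diameter of the child and the height of the test point are at most $\eta(\delta_{l+1})$. Thus $P$ rejects $S''$ with this accuracy. Proposition 4.5 with $R=(\delta_l/\delta_{l+1})^2$ bounds the proportion in 2° by

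$$2^{16}p\,\delta_{l+1}^{1/2}\delta_l^{-2}\le2^{16}p\,\delta_l^{1/2}.$$

*Case 2: $d=1$.* Extend $g_j$ by $+\infty$ outside $Y$, and let $h_j$ be the lower semi-continuous hull of this extension. It is proper and convex, satisfies $h_j\le g_j$, and agrees with $g_j$ on $\operatorname{int}Y$, where it is continuous [12, Th. 7.4, Th. 10.1]. Put $G_j(\zeta):=h_j(\zeta,0)$. We claim that

$$G_j(\zeta)\le h_j(\Phi(\zeta,\tau))\qquad\text{for }\zeta\in K(S),\ 0<\tau\le\delta_S.\tag{4.8}$$

Take test points $x_\nu\in Y\setminus P$ tending to $(\zeta,0)$, with witnesses $y_\nu$. Let $w_\nu$ be the point of height $\tau$ on the line through $y_\nu$ and $x_\nu$. By Lemma 4.1, $y_\nu\to(\zeta,0)$ and $w_\nu\to\Phi(\zeta,\tau)$. For large $\nu$, (4.7) and Lemma 2.1 give $g_j(y_\nu)\le g_j(w_\nu)$. Passing to the limit proves (4.8).

In particular, $G_j$ is finite at the endpoints of $S$, and hence on $S$. At most two points divide $\operatorname{int}S$ into open intervals on each of which $G_j$ is constant or strictly monotone. The set $K(S)$ is infinite, so it contains an interior point of $S$ that is not a dividing point for any $j$. Pass to a small descendant containing this point. Then there are a compact interval $I$ with $S\subseteq\operatorname{int}I$ and constants $0<\sigma\le\Lambda$ such that each $G_j$ is either constant on $I$, or has all its slopes on $I$ in $[\sigma,\Lambda]$, or has all of them in $[-\Lambda,-\sigma]$.

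Let $e=\Phi(z,\delta)\in P$ be a test point of a descendant $S''$ of side $s$. If $G_j(z)\preceq g_j(e)$ for all $j$, then convexity gives $g_j(\Phi(z,\delta/2))\preceq g_j(e)$ for all $j$, contrary to (P2). So there is an index $j$ with

$$g_j(e)\le G_j(z),\quad\text{where equality is allowed only in the case of weak efficiency.}\tag{4.9}$$

Suppose that $G_j$ equals a constant $\gamma$ on $I$. Then $h_j\le\gamma$ on the triangle $\Delta:=\operatorname{conv}((I\times\{0\})\cup\{e\})$. By (4.8) with small $\tau$, the value $\gamma$ is attained in $\operatorname{int}\Delta$. Thus $h_j=\gamma$ on $\Delta$ [12, Th. 32.1], and so $\gamma$ is the global minimum of $h_j$. By (4.9), we are in the case of weak efficiency. But $\operatorname{int}\Delta$ contains a test point in $Y\setminus P$, and its witness $y$ satisfies $g_j(y)<\gamma$. This is a contradiction.

Suppose next that $G_j$ is increasing on $I$. Let $\zeta$ be the left endpoint of the kernel of $S''$, and put

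$$w:=z-\zeta\in(0,s/16),\qquad z_0:=z-(2+\delta)w\in S''.$$

The midpoint of $e$ and $(z_0,0)$ is $\Phi(\zeta,\delta/2)$. Hence (4.8) and (4.9) give $2G_j(\zeta)\le G_j(z)+G_j(z_0)$, that is,

$$\frac{G_j(z)-G_j(\zeta)}{z-\zeta}\ \ge\ (1+\delta)\,\frac{G_j(\zeta)-G_j(z_0)}{\zeta-z_0}.$$

So the right derivative of $G_j$ grows by at least $\sigma\delta$ across $S''$. This can happen in at most $\Lambda/(\sigma\delta)$ cells of scale $\delta$ in $S$. For decreasing $G_j$, the same argument applies with the right endpoint of the kernel. The proportion in 2° is therefore at most

$$2p\Lambda\sigma^{-1}\delta_{l+1}\delta_l^{-2}\le2p\Lambda\sigma^{-1}\delta_l^{1/2}.\qquad\square$$

We can now prove the main result of the paper.

**Theorem 4.7.** *Let $d\in\{1,2\}$, let $f:\mathbb R^{d+1}\to\mathbb R^{d+1}$ be the componentwise strongly convex function of Section 4.1, and let $X$ be the compact set (4.6). Denote by $\mathcal P$ the family of all penalized solution sets for $f$ that are of convex type if $d=1$, and of explicitly quasi-convex type if $d=2$.*

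1°. *For any $P_1,\dots,P_N\in\mathcal P$, there are points $e,e'\in\operatorname{bd}X$ with $e\in\operatorname{SEff}(X\mid f)$ and $e'\notin\operatorname{WEff}(X\mid f)$ such that*
$$e\in P_r\iff e'\in P_r\qquad(r=1,\dots,N).$$

2°. *No set $E$ with $\operatorname{SEff}(X\mid f)\subseteq E\subseteq\operatorname{WEff}(X\mid f)$ can be obtained from $X$, $\operatorname{bd}X$ and members of $\mathcal P$ by finitely many unions, intersections and complements.*

*Proof.* 1°. Both alternatives of Lemma 4.6 are inherited by descendants. Applying the lemma $N$ times, we find an active cell in which each $P_r$ satisfies one of them. In a descendant of sufficiently high level, the proportions for the sets satisfying the second alternative have sum less than $1$. So some child $S$ of this descendant has no test point in any of these sets. The remaining sets contain both test points of $S$. By Lemma 4.2, the points $e(S)$ and $e'(S)$ have the required properties.

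2°. Such an expression involves only finitely many members of $\mathcal P$. The resulting set contains both points from 1° or neither of them. □

**Remark 4.8.** For these problems, (1.1) holds with the signed distance function of $X$ [8, Ex. 2.56, Cor. 3.3], and countably many convex penalized problems suffice by Corollary 3.2. Requiring the penalization functions to be convex, or explicitly quasi-convex when $d=2$, therefore raises the number of problems from at most two to exactly $\aleph_0$. The hypothesis in 2° of Corollary 3.2 cannot be omitted. By Theorem 3.3, the two objectives of the planar example cannot be reduced to one.

**Remark 4.9.** The slope estimate for $d=1$ is related to the classical fact that a convex function cannot have a fan of nonparallel straight level lines (see Kannai [9] for such convexifiability questions). It uses the values of $g_j$. For $d=2$, the skew lines restrict the shape of the lower-level sets themselves, which is why explicit quasi-convexity is enough.

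## 5. Problems involving finitely many forbidden regions

The set (4.6) has infinitely many forbidden regions. We now consider finitely many, a situation proposed in [8, Sec. 5] and studied in [6]. Suppose that a formula of type (1.1) holds, with its second term replaced by a finite union. The penalized solution sets $P_1,\dots,P_N$ that occur in it then satisfy

$$\operatorname{bd}X\cap\operatorname{SEff}(X\mid f)\ \subseteq\ \operatorname{bd}X\cap\bigcup_{r=1}^NP_r\ \subseteq\ \operatorname{WEff}(X\mid f).\tag{5.1}$$

The same is true for the versions of (1.1) for weak and strict efficiency [8, Cor. 3.15, Cor. 3.30].

**Theorem 5.1.** *Let $f$ consist of the three quadratic functions (4.2). For infinitely many $k$, there is a set $X\subseteq\mathbb R^3$, obtained from a closed cube by removing $k$ open convex polytopes with pairwise disjoint closures and at most six facets each, that has the following property.*

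*If $P_1,\dots,P_N$ are penalized solution sets of explicitly quasi-convex type whose feasible sets $Y_r$ contain $X$, and if (5.1) holds, then their numbers $p_r$ of penalization functions satisfy*

$$p_1+\dots+p_N\ \ge\ 2^{-26}\,k^{1/8}.$$

*Proof.* Let $d=2$, fix a scale $\delta$, and put $\eta:=\eta(\delta)$. The square $S_0$ consists of $R\times R$ cells, where $R=2^{-13}\delta^{-2}$.

For each cell $S$, divide $S\setminus S^*$ into four closed rectangles with disjoint interiors. For each such rectangle $A$, choose a closed rectangle $A'\subseteq\operatorname{int}A$ with nonempty interior such that every point of $A$ is within $\eta$ of $A'$. Above the horizontal rectangle $\Phi(A'\times\{\eta\})$, erect an open box that has this rectangle as its bottom face. Make it so thin that its closure lies in $\Phi(\operatorname{int}A\times(0,\delta))$.

Let $X$ arise from $B$ by removing all these boxes and all pyramids $D(S)$. This gives $k=5R^2$ forbidden regions. Their closures are pairwise disjoint by (4.3), and Lemma 4.2 applies to every cell.

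For $\zeta\in A'$, the point $\Phi(\zeta,\eta)$ lies in $\operatorname{bd}X$, and $(\zeta,0)\in X$ is better in every objective. By (5.1), we have $\Phi(\zeta,\eta)\in Y_r\setminus P_r$ for all $r$. Thus every $P_r$ rejects every cell with accuracy $\eta$.

By Lemma 4.2 and (5.1), each of the $R^2$ points $e(S)$ belongs to some $P_r$. This set has $p_r\ge1$, because $Y_r\supseteq\operatorname{conv}X=B$ contains a point that is better than $e(S)$ in every component of $f$. Proposition 4.5 now yields

$$R^2\le2^{15}R\,\delta^{-3/2}\sum_{r=1}^Np_r.$$

Since $\delta^{3/2}=2^{-39/4}R^{-3/4}$ and $R=(k/5)^{1/2}$, we conclude that

$$\sum_{r=1}^Np_r\ge2^{-99/4}R^{1/4}\ge2^{-26}k^{1/8}.\qquad\square$$

## 6. Concluding remarks

We have shown that the nonconvex penalization function in (1.1) cannot, in general, be traded for any finite number of explicitly quasi-convex ones. This remains true when the auxiliary problems are chosen with full knowledge of the solution, and it occurs for three quadratic objectives in three variables. For compact feasible sets and strictly convex objectives, the result is sharp, since countably many convex penalized problems always suffice.

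Several questions remain open. We do not know the best exponent in Theorem 5.1. Nor do we know whether finitely many explicitly quasi-convex penalized problems always suffice for two variables or for two objectives, since the planar example rules out only convex ones. Finally, our lower bounds do not cover merely quasi-convex penalization functions, or auxiliary problems that add variables or omit some of the original objectives.
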